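\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\textsc{Val}}
\newcommand{\cost}{\textsc{Cost}}
\newcommand{\net}{\textsc{Net}}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\tame}{\textsc{Tame}}
\newcommand{\aO}{\mathsf{O}}
\newcommand{\aS}{\mathsf{S}}
\newcommand{\aB}{\mathsf{B}}

\title{Private Aid Allocation When Inequality Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether to target aid at individuals or at whole units, and how much to spend on surveys first, depends on how unequally poverty is spread across units. An administrator can only learn this by paying for surveys. We show that the cost of this ignorance does not grow with the number of units. We consider $P$ people with two welfare levels, living in $M$ units of size $N$ whose poverty rates are drawn independently from an unknown distribution. Survey visits are public and answers are private. Our benchmark is the best adaptive joint $\psi$-zCDP policy designed with knowledge of the distribution. When funds have a fixed price, a single joint $(\psi+\eta)$-zCDP policy comes within $\widetilde O(P^{2/3}/\eta)$ of this benchmark, for every distribution and every $M$. When surveying a person never pays for itself, the power of $P$ is optimal for every $M$, and it is already forced by populations with one unknown parameter. When surveys and aid share a budget that must hold with high probability, we come within $\widetilde O((P^{2/3}+\sqrt{NP})/\eta)$ of the best such policy that meets the budget in expectation, and neither term can be dropped in general. The guarantees are statistical: our policy is not computationally efficient.
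\end{abstract}

\section{Introduction}

An aid program that pays for its own data has many ways to use it. It can interview households one at a time and help those found to be poor, which is individual-level allocation (ILA). It can interview a few households per village and help the poorest villages in full, which is unit-level allocation (ULA). It can also choose village by village, as the answers arrive, whether to keep interviewing. Each choice uses sensitive information, and each interview takes money from the intervention.

Jacobsen and Kohli~\cite{JK}, building on Shirali, Abebe and Hardt~\cite{SAH}, study this tradeoff under joint differential privacy. They analyze private versions of ILA and ULA, and compare them in terms of the survey cost, average welfare and inequality between units. Two questions remain. First, what is achievable by an \emph{arbitrary} private policy, including adaptive mixtures of the two strategies? Second, how can an administrator act on the answer without knowing the level of inequality? The second difficulty appears in their analysis, where the ULA sample size must be set without reference to inequality. The resulting loss is of order $M^{1/3}P^{2/3}$ for $P$ people in $M$ units, which is linear in $P$ when units have bounded size.

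We address both questions for two welfare levels. Let $G$ be the distribution of poverty rates across units. It determines the mean, the Gini coefficient and the entire Lorenz curve. As a warm-up, we show that when $G$ is known and funds have a fixed price, an optimal private policy runs one survey protocol independently in every unit (Section~\ref{sec:known}). We then give a policy that knows nothing about $G$ and matches \emph{every} private policy, on \emph{every} $G$, up to an additive $\widetilde O(P^{2/3}/\eta)$, where $\eta$ is a small increase in the privacy parameter (Section~\ref{sec:price}). The bound does not depend on the number of units. The power of $P$ cannot be improved when surveys are expensive, even if all units are known to share one poverty rate. Section~\ref{sec:budget} treats a shared budget, where the bound gains a term $\sqrt{NP}$ for units of size $N$.

The main obstacle is that the best protocol may interview many people per unit, so that each trial of it is expensive. We show that, up to logarithmic and privacy factors, a near-optimal protocol can be found to accuracy $\alpha$ per person from $1/\alpha^2$ interviews in total. This is the number needed just to estimate the overall poverty rate. Any protocol can be modified, privately and almost without loss, so that the stakes after $t$ interviews are about $1/\sqrt t$ per person. The deep stages of a protocol can therefore be evaluated on few units, and only its cheap early stages need many.

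\section{Preliminaries}

\subsection{Differential Privacy}

\begin{definition}[\cite{BS,KPRU}]
A mechanism is \emph{$\psi$-zCDP} if, on any two inputs differing in one person's record, its output distributions have R\'enyi divergence $D_\alpha\le\psi\alpha$ for all $\alpha>1$. Now consider a mechanism with a public output and one further output per person. It is \emph{joint $\psi$-zCDP} if, whenever person $i$'s record changes, this bound holds for the public output together with the outputs of everyone except $i$.
\end{definition}

We allow $\psi=\infty$, meaning no constraint. We use the following standard facts.
\begin{itemize}
\item zCDP parameters add under adaptive composition, and are preserved by post-processing and by data-independent mixing. Adding $\mathcal N(0,\sigma^2)$ noise to each coordinate of a query of $\ell_2$ sensitivity $1$ is $1/(2\sigma^2)$-zCDP. Pure $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP~\cite{BS}.
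\item For a score of sensitivity $\Gamma$ on a finite set $\mathcal F$, the exponential mechanism is $\varepsilon$-DP. With probability $1-\beta$ its output scores within $(2\Gamma/\varepsilon)\log(|\mathcal F|/\beta)$ of the maximum~\cite{MT}.
\item (Billboard Lemma~\cite{HHRRW}.) If the public output is $\psi$-zCDP, and each person's output is a function of it and her own record, then the mechanism is joint $\psi$-zCDP.
\end{itemize}

\subsection{Related Work}

\subsubsection{Paying for Data}
Our model follows~\cite{JK,SAH}. Casacuberta and Hardt~\cite{CH} show that, under a regularity condition, good unit-level allocations need fewer samples than accurate estimates do. Their sample size is proportional to $M$. Other recent work studies how to divide a budget between measurement and treatment~\cite{FAKP,Op}. Our guarantee is of a different kind: on each population, we compete with the best design for that population, survey costs included.

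\subsubsection{Empirical Bayes and Multilevel Estimation}
Competing with an oracle that knows the prior is the empirical Bayes program of Robbins~\cite{Rob}. Sequential versions go back at least to Karunamuni~\cite{Kar}, and Azevedo et al.~\cite{Az} show how the best allocation of samples depends on the prior. We are not aware of an earlier bound, with or without privacy, that competes with all adaptive designs and is uniform in the number and size of units.

Several of our tools are borrowed. The telescoping estimator is a form of multilevel Monte Carlo~\cite{Gi}. Related savings are known for estimating a single functional of a population of noisy means~\cite{GH,WBHJT}. Bounding metric entropy through analyticity is classical~\cite{KT}. We use Lagrangian decoupling as in~\cite{Wh} and online price updates as in~\cite{AD,BLM}; see~\cite{YZMR} for jointly private online allocation. Our lower bounds use the costly-exploration argument from partial monitoring~\cite{BFPRS}. The new step is the reduction of arbitrary private protocols to ones that a single multilevel pilot can evaluate.

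\subsection{Our Basic Model}

There are $M$ units of $N$ people, and $P=MN\ge3$. The poverty rates $\theta_1,\dots,\theta_M$ are drawn independently from an arbitrary distribution $G$ on $[0,1]$. Given the rates, each resident of unit $j$ is independently poor ($x=1$) with probability $\theta_j$. This is the two-level case of the model in~\cite{JK}, with $\theta_j=1-\rho_j$.

A \emph{policy} surveys people adaptively, learning $x$ for each one, and then chooses whom to treat. Let $\val$ be the number of poor people treated. A treatment costs $1$ and a survey costs a constant $\lambda>0$, and $\cost$ denotes total spending. The public output is the ordered log of survey visits, and each person's own output is whether she is treated. Privacy must hold for all values of the statuses. If a policy needs a status twice, it reuses the stored answer, so we may overcount its cost.

We consider a price $\mu\in(0,1)$ on funds, or alternatively a budget $k$. The benchmarks are
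\[
\net_\psi(G,\mu)=\sup\ \E[\val-\mu\,\cost],\qquad
\opt_\psi(G,k)=\sup\{\E[\val]:\E[\cost]\le k\}.
\]
Both suprema range over all joint $\psi$-zCDP policies, which may be designed for $G$. They cover private ILA and ULA with any sample sizes, random allocation, and all adaptive hybrids. Throughout, $C$ denotes a constant depending only on $\lambda$.

\section{Private Allocation when Inequality is Known}\label{sec:known}

At price $\mu$, a person can be skipped ($\aO$), surveyed and treated if poor ($\aS$), or treated without a survey ($\aB$). In a unit with rate $\theta$, the expected net rewards are
\[
g_\aO(\theta)=0,\qquad g_\aS(\theta)=(1-\mu)\theta-\mu\lambda,\qquad g_\aB(\theta)=\theta-\mu .
\]
Let $h=\max_a g_a$, and call $\Delta_a=h-g_a$ the \emph{regret} of action $a$. All slopes lie in $[0,1]$, so each $\Delta_a$ and each difference $g_a-g_b$ is $1$-Lipschitz. If $\lambda+\mu\ge1$, the function $h$ has one \emph{kink}, at $\mu$. Otherwise it has two, at $\lambda\mu/(1-\mu)$ and $1-\lambda$. The optimal action is unique away from the kinks. At every kink,
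\[
\Delta_\aS=\gamma:=\max\{0,\ \mu(\lambda+\mu-1)\}\le\lambda .
\]

\begin{definition}
A \emph{$\psi$-protocol} works in one unit. It surveys residents adaptively, treats those found to be poor, and then announces how many unsurveyed residents to treat. Its transcript, consisting of the log and everything it announces, is $\psi$-zCDP.
\end{definition}

Let $v_\pi(\theta)$ be the expected net reward of protocol $\pi$ in a unit with rate $\theta$. Put $v_\pi(G)=\int v_\pi\,dG$, and let $v^*_\psi(G,\mu)$ be its supremum over $\psi$-protocols.

\begin{lemma}[One unit suffices]\label{lem:one}
For every $\mu\in(0,1)$,
\[
\net_\psi(G,\mu)=Mv^*_\psi(G,\mu),\qquad \opt_\psi(G,k)\le\mu k+Mv^*_\psi(G,\mu).
\]
\end{lemma}

\section{Accounting for the Cost of Learning Inequality}\label{sec:price}

Fix $\eta\in(0,1]$. Our bounds are trivial if $\eta<P^{-1/3}$, so assume otherwise. For a large constant $C_0$, set
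\begin{gather*}
L=\log P,\qquad n=P^{2/3},\qquad \sigma^2=\frac{3}{2\eta},\qquad \omega=C_0L^{1/2}\eta^{-1/4},\\
t_0=\lfloor n/M\rfloor,\qquad t_{\ell+1}=2t_\ell+1,\qquad \tau_\ell=t_\ell+1=2^\ell\tau_0,\qquad \omega_\ell=\omega/\sqrt{\tau_\ell}.
\end{gather*}
We call the times $t_\ell$ \emph{checkpoints}. Block $0$ consists of the first $t_0$ answers, and block $\ell\ge1$ of answers $t_{\ell-1}+1$ through $t_\ell$. We measure distances between rates on the scale $\varphi(\theta)=\arcsin\sqrt\theta$, and note that $|\theta-\theta'|\le|\varphi(\theta)-\varphi(\theta')|$.

\subsection{Taming a Protocol}

An arbitrary protocol may keep surveying after the right action is clear, or end with an action that is clearly wrong. The following wrapper prevents both.

\begin{alg}[$\tame(\pi,H)$]\label{alg:tame}
The inputs are a $\psi$-protocol $\pi$, a price $\mu$, and an integer horizon $H\in[t_0,N]$.
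\begin{enumerate}
\item Pad $\pi$. If it would stop before $t_0$ surveys, survey further residents in index order until there are $t_0$, and cap its announced number at $N-t_0$.
\item Run the padded $\pi$, and let $T$ count its surveys. When $T=t_\ell$, add $\mathcal N(0,\sigma^2)$ to the sum of block $\ell$, divide by the block size, clip to $[0,1]$, and announce the result $U_\ell$. (If $t_0=0$, take $U_0=1/2$.) Let $b_\ell$ be an optimal action at $U_\ell$, and let
\[
J_\ell=\{\theta:|\varphi(\theta)-\varphi(U_\ell)|\le\omega_\ell\}.
\]
\item At each $T\ge t_0$, let $\ell$ be the latest checkpoint and follow the first rule that applies.
\begin{enumerate}
\item If $J_\ell$ contains no kink or $T=H$, apply $b_\ell$ to all unsurveyed residents and halt.
\item If $\pi$ requests a survey, carry it out.
\item Otherwise adopt $\pi$'s actions for the unsurveyed residents and halt. In doing so, replace an action $a$ by $b_\ell$ if $g_a\le g_{b_\ell}$ throughout $J_\ell$.
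\end{enumerate}
\end{enumerate}
\end{alg}

\begin{lemma}[Taming is almost free]\label{lem:tame}
$\tame(\pi,H)$ is a $(\psi+\eta/3)$-protocol. There is an integer $H_\mu\in[t_0,N]$, independent of $G$ and $\pi$, such that:
\begin{enumerate}
\item[(i)] $\gamma\tau_\ell\le CL^{3/2}N\omega_\ell$ whenever $t_\ell<H_\mu$;
\item[(ii)] for every $\pi$ and $G$, some $H\le H_\mu$ has $v_{\tame(\pi,H)}(G)\ge v_\pi(G)-C(t_0+1/M)$.
\end{enumerate}
\end{lemma}

Let $\mathcal T_\mu$ be the set of all $\tame(\pi,H)$ with $\pi$ a $\psi$-protocol and $t_0\le H\le H_\mu$.

\subsection{One Pilot for All Protocols}

The value of a tame protocol splits into levels. Level $\ell$ can be measured from $s_\ell=\min(N,2t_{\ell+1})$ answers, and its range is $R_\ell=C_1L^{3/2}N\omega_\ell$ for a constant $C_1$ depending on $\lambda$. Thus the cost of a measurement grows like $2^\ell$, while its variance falls like $2^{-\ell}$.

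\begin{lemma}[Level decomposition]\label{lem:levels}
There is a function $v^0$, depending on $\mu$ but not on the protocol, with the following property. For every $\pi\in\mathcal T_\mu$ and every $\ell$ with $t_\ell<H_\mu$, there is a function $d^\pi_\ell:\{0,1\}^{s_\ell}\to[-R_\ell,R_\ell]$. Its mean $f^\pi_\ell(\theta)$ on independent $\mathrm{Bernoulli}(\theta)$ inputs satisfies:
\begin{enumerate}
\item[(i)] $|v_\pi(\theta)-v^0(\theta)-\sum_\ell f^\pi_\ell(\theta)|\le CP^{-3}$ for all $\theta$;
\item[(ii)] $|f^\pi_\ell(\theta)|\le CP^{-3}$ unless $|\varphi(\theta)-\varphi(\kappa)|\le2\omega_\ell$ for some kink $\kappa$.
\end{enumerate}
\end{lemma}

We set $d^\pi_\ell=0$ when $t_\ell\ge H_\mu$. Part (ii) confines each level to a window on which it has few degrees of freedom. As a result, there are few essentially different tame protocols.

\begin{lemma}[A small net]\label{lem:net}
There is a set $\mathcal F_\mu\subseteq\mathcal T_\mu$ with $\log|\mathcal F_\mu|\le CL^3\omega$ such that every $\pi\in\mathcal T_\mu$ has some $\pi'\in\mathcal F_\mu$ with $\sup_\theta|v_\pi(\theta)-v_{\pi'}(\theta)|\le CP^{-2}$.
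\end{lemma}

\begin{alg}[Pilot]\label{alg:pilot}
The inputs are a list of at least $\lfloor M/2\rfloor\ge1$ units and $Q\le P$ prices in $(0,1)$.
\begin{enumerate}
\item For each $\ell$ with $\tau_\ell\le\min(n,N)$, survey the first $s_\ell$ residents of the first $M_\ell=\lceil n/(4\tau_\ell)\rceil$ units.
\item For each price $\mu$, score $\pi\in\mathcal F_\mu$ by the sum, over these $\ell$, of the average of $d^\pi_\ell$ on the $M_\ell$ units.
\item For each price, announce a protocol $\hat\pi_\mu$ chosen by the exponential mechanism with $\varepsilon=\sqrt{2\eta/(3Q)}$.
\end{enumerate}
\end{alg}

The list is long enough because $\tau_0>n/M$ gives $M_\ell\le\lceil M/4\rceil\le\lfloor M/2\rfloor$.

\begin{lemma}\label{lem:pilot}
Algorithm~\ref{alg:pilot} is $\eta/3$-zCDP and makes $O(nL)$ surveys. With probability at least $1-P^{-2}$, all $Q$ prices satisfy $v_{\hat\pi_\mu}(G)\ge v^*_\psi(G,\mu)-e_Q$, where
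\[
Me_Q=C\eta^{-1}L^6\Big(P^{2/3}+P^{1/3}\sqrt{Q\min(n,N)}\Big).
\]
\end{lemma}

\subsection{The Cost of Not Knowing Inequality}

Our policy orders the units publicly at random and splits them into two halves. It runs the pilot on each half, with the single price $\mu$. It then runs the protocol selected by each half in every unit of the other half.

\begin{theorem}\label{thm:price}
For all $M$, $N$, $\mu\in(0,1)$, $\psi\in[0,\infty]$ and $\eta\in(0,1]$, there is a joint $(\psi+\eta)$-zCDP policy such that, for every $G$,
\[
\E[\val-\mu\,\cost]\ \ge\ \net_\psi(G,\mu)-C\eta^{-1}P^{2/3}\log^6P .
\]
\end{theorem}

Independence of the rates is needed only to compare protocols with general policies. The result also accommodates public predictions.

\begin{corollary}[Fixed rates]\label{cor:fixed}
For arbitrary fixed $\theta_1,\dots,\theta_M$, the same policy has expected net reward at least $\sum_jv_\pi(\theta_j)-C\eta^{-1}P^{2/3}\log^6P$ for every $\psi$-protocol $\pi$.
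\end{corollary}

\begin{corollary}[Public predictions]\label{cor:classes}
Suppose each unit carries one of $d$ public labels, and each label has its own unknown distribution of rates. Some joint $(\psi+\eta)$-zCDP policy comes within $C\eta^{-1}d^{1/3}P^{2/3}\log^6P$ of the net reward of every joint $\psi$-zCDP policy that knows all $d$ distributions.
\end{corollary}

The condition $\lambda+\mu>1$ in the next theorem says that $\aS$ is not the optimal action at any rate.

\begin{theorem}\label{thm:lower}
Suppose $\lambda+\mu>1$. There is $c=c(\lambda,\mu)>0$ such that, for all $M$ and $N$, every policy has
\[
\E[\val-\mu\,\cost]\le\net_0(G,\mu)-cP^{2/3}
\]
for some point mass $G$. The policy need not be private. With $d$ labels of equal size, the corresponding lower bound is $cd^{1/3}P^{2/3}$.
\end{theorem}

\section{Sharing a Budget between Surveys and Aid}\label{sec:budget}

Under a budget the right price is unknown. Our pilot does not reveal it directly, since it estimates net rewards and not spending. We therefore learn a protocol for each price on a grid, and adjust the price as units are served.

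Let $Q=\lceil\sqrt M\rceil$ and use the prices $(i-\frac12)/Q$ for $1\le i\le Q$. Put $\bar k=k/M$ and $\xi=1/((N+\sigma)\sqrt M)$. Define the reserve $W$ as the cost of one pilot plus $(1+\lambda)N+C_0\sigma\sqrt{ML}$.

\begin{alg}[Allocation under a budget]\label{alg:budget}
If $k\ge P$, treat everyone. Otherwise, if $M=1$ or $k\le3W$, do nothing. In all remaining cases, split the units into halves and run Algorithm~\ref{alg:pilot} on each. Then process each half separately, using the protocols selected by the other. In a half with $M'$ units, set $p_1=0$ and, for $j=1,\dots,M'$:
\begin{enumerate}
\item Stop if $\sum_{i<j}\tilde c_i>M'\bar k-W$.
\item Run $\hat\pi_{\mu_j}$ in unit $j$, where $\mu_j$ is the grid price nearest to $p_j$.
\item Announce $\tilde c_j=c_j+\mathcal N(0,\sigma^2)$, where $c_j$ is the amount this protocol spent.
\item Let $p_{j+1}$ be $p_j+\xi(\tilde c_j-\bar k)$, clipped to $[0,1]$.
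\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:budget}
For all $M$, $N$, $k\ge0$, $\psi\in[0,\infty]$ and $\eta\in(0,1]$, Algorithm~\ref{alg:budget} is joint $(\psi+\eta)$-zCDP and has $\cost\le k$ with probability at least $1-1/P$. For every $G$,
\[
\E[\val]\ \ge\ \opt_\psi(G,k)-C\eta^{-1}\big(P^{2/3}+\sqrt{NP}\big)\log^6P .
\]
\end{theorem}

\begin{theorem}\label{thm:budgetlower}
Let $k=P/2$, and consider any policy that has $\cost\le k$ with probability at least $1-1/P$ under every $G$. Then the supremum over $G$ of $\opt_\infty(G,k)-\E[\val]$ is:
\begin{enumerate}
\item[(i)] $\Omega(P^{2/3})$ if $N=2$ and $\lambda=3/4$;
\item[(ii)] $\Omega(\sqrt{NP})$ if $N\ge CP^{1/3}$.
\end{enumerate}
\end{theorem}

\subsection{Asymptotic Regimes}

Take $\eta$ constant and ignore logarithmic factors.
\begin{itemize}
\item \textbf{Fixed price, expensive surveys.} By Theorem~\ref{thm:lower} with $M=1$, repeating one fixed protocol in all units loses $\Omega(MN^{2/3})=\Omega(M^{1/3}P^{2/3})$ on some $G$. Learning the protocol removes the entire factor $M^{1/3}$.
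\item \textbf{Predictions.} For expensive surveys and labels of equal size, the rate $d^{1/3}P^{2/3}$ is tight. At $d=M$ the benchmark may know every unit's rate, and we recover the order of the ULA sampling term in~\cite{JK}.
\item \textbf{Shared budget.} For $N\le P^{1/3}$ the loss is again $P^{2/3}$. This includes units of bounded size, where the ULA error terms in~\cite{JK} are linear in $P$. Our guarantee remains sublinear there because the benchmark pays for its own surveys and privacy.
\end{itemize}

\section{Discussion}

\subsection{On Our Modeling Choices}

\subsubsection{The Privacy Comparison}
We compare a $(\psi+\eta)$-private policy with $\psi$-private ones. The slack may tend to zero: $\eta=1/\log P$ costs one more logarithm. We do not know whether it can be removed. Because the survey log is public, neither side gains privacy from a secret sample. As in~\cite{JK}, joint privacy does not protect a person whose own treatment is observed.

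\subsubsection{What Our Results Do Not Cover}
We use two welfare levels and equal unit sizes. Our policy searches a net of private protocols that we do not construct efficiently. We have not shown that $P^{2/3}$ is tight when $\lambda+\mu\le1$, or under a budget for every $N$. Finally, Theorem~\ref{thm:budgetlower}(ii) exploits the benchmark's freedom to meet the budget only in expectation. Against a benchmark with a hard budget, the term $\sqrt{NP}$ may be unnecessary.

\subsection{Conclusion and Future Work}

In this model, an administrator need not choose between ILA and ULA in advance, or know how unequal the units are. A pilot that visits many units briefly and a few in depth finds a nearly optimal private combination of the two. The most useful next step would be a structural description of optimal private protocols, which might make the search efficient. It would also be interesting to treat nested units, where the policy chooses among several geographic scales.

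\begin{thebibliography}{99}\small
\bibitem{AD} S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.
\bibitem{Az} E. Azevedo, A. Deng, J. Montiel Olea, J. Rao and E. G. Weyl. A/B testing with fat tails. \emph{J. Political Economy}, 2020.
\bibitem{BLM} S. Balseiro, H. Lu and V. Mirrokni. The best of many worlds: dual mirror descent for online allocation problems. \emph{Operations Research}, 2023.
\bibitem{BFPRS} G. Bart\'ok, D. Foster, D. P\'al, A. Rakhlin and C. Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Math. Oper. Res.}, 2014.
\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{CH} S. Casacuberta and M. Hardt. Good allocations from bad estimates. arXiv:2601.05597.
\bibitem{FAKP} U. Fischer-Abaigar, E. Aiken, C. Kern and J. C. Perdomo. On the meta-design of allocation problems. arXiv:2602.08786.
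\bibitem{Gi} M. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem{GH} M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.}, 2019.
\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem{HHRRW} J. Hsu, Z. Huang, A. Roth, T. Roughgarden and Z. S. Wu. Private matchings and allocations. STOC, 2014.
\bibitem{JK} B. Jacobsen and N. Kohli. Privacy, prediction, and allocation. arXiv:2604.15596.
\bibitem{Kar} R. Karunamuni. On empirical Bayes testing with sequential components. \emph{Ann. Statist.}, 1988.
\bibitem{KPRU} M. Kearns, M. Pai, A. Roth and J. Ullman. Mechanism design in large games: incentives and privacy. ITCS, 2014.
\bibitem{KT} A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 1959.
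\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{Op} G. Opocher. Better measurement or larger samples? Data collection for policy learning with unobserved heterogeneity. arXiv:2604.07181.
\bibitem{Rob} H. Robbins. An empirical Bayes approach to statistics. Third Berkeley Symposium, 1956.
\bibitem{SAH} A. Shirali, R. Abebe and M. Hardt. Allocation requires prediction only if inequality is low. ICML, 2024.
\bibitem{WBHJT} Y. Wang, T. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: distribution functional estimation in infinite-armed bandits. NeurIPS, 2022.
\bibitem{Wh} P. Whittle. Restless bandits: activity allocation in a changing world. \emph{J. Appl. Probab.}, 1988.
\bibitem{YZMR} J. Yang, X. Zhou, M. Mushsharat and S. Ren. Online allocation with differential privacy. arXiv:2611.17554.
\end{thebibliography}

\appendix

\section{Useful Technical Results}

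Fix a unit with rate $\theta$. List its residents in the order in which $\pi$ surveys them, followed by the rest. The identity of the $r$th resident is determined by the coins and the earlier answers. Hence the listed statuses $X_1,\dots,X_N$ are independent $\mathrm{Bernoulli}(\theta)$ variables, independent of the coins. We may therefore simulate or couple protocols by supplying $X_r$ as the $r$th answer.

A run assigns an action $a_r$ to each position $r$, and $a_r$ is determined by the coins and $X_1,\dots,X_{r-1}$. The realized net reward is $\sum_rg_{a_r}(X_r)$. Since each $g_a$ is affine,
\begin{equation}\label{eq:value}
v_\pi(\theta)=\E\sum_rg_{a_r}(\theta)=Nh(\theta)-\E\sum_r\Delta_{a_r}(\theta).
\end{equation}
Define $U_\ell$ from this sequence for all $t_\ell\le N$, whether or not the run reaches $t_\ell$. Let $\mathcal E$ be the event that $\theta\in J_\ell$ for all these $\ell$.

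\begin{lemma}\label{lem:good}
If $C_0$ is large enough, then $\Pr[\mathcal E]\ge1-P^{-5}$ for every $\theta$. On $\mathcal E$:
\begin{enumerate}
\item[(a)] $\Delta_{b_\ell}(\theta)\le\omega_\ell$, and $\Delta_{b_\ell}(\theta)=0$ if $J_\ell$ contains no kink;
\item[(b)] if $J_\ell$ contains a kink, then $|\Delta_\aS(\theta)-\gamma|\le2\omega_\ell$;
\item[(c)] an action not replaced in step 3(c) of Algorithm~\ref{alg:tame} has regret at most $3\omega_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u,u'\in[0,1]$, let $\delta=|\varphi(u)-\varphi(u')|$. Then
\[
(\sqrt u-\sqrt{u'})^2+(\sqrt{1-u}-\sqrt{1-u'})^2=4\sin^2(\delta/2)\ge\delta^2/2 .
\]
The left side is at most the Bernoulli divergence $\mathrm{KL}(u\|u')$, and at most $2|u-u'|$.

A nonempty block has size $s\ge\tau_\ell/2$. Its mean $\bar X$ satisfies $\Pr[s\,\mathrm{KL}(\bar X\|\theta)>z]\le2e^{-z}$ by the Chernoff bound. The noise moves the mean by $O(\sigma\sqrt L/s)$ except with probability $P^{-10}$. So with the required probability, all $O(L)$ checkpoints satisfy
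\[
|\varphi(U_\ell)-\varphi(\theta)|=O\Big(\sqrt{(L+\sigma\sqrt L)/\tau_\ell}\Big),
\]
which is at most $\omega_\ell$ for large $C_0$. If $t_0=0$, then $J_0=[0,1]$.

On $\mathcal E$ we have $|\theta-U_\ell|\le\omega_\ell$, and $J_\ell$ is an interval of length at most $2\omega_\ell$ containing $\theta$. Parts (a) and (b) follow from the Lipschitz property and the description of the kinks. In (c), $g_{b_\ell}-g_a$ is negative somewhere on $J_\ell$, so it is at most $2\omega_\ell$ at $\theta$. Now add the bound in (a).
\end{proof}

\begin{lemma}\label{lem:analytic}
Let $f(\theta)$ be the mean of a function $d:\{0,1\}^s\to[-R,R]$ on independent $\mathrm{Bernoulli}(\theta)$ inputs. Then $F(z)=f(\sin^2z)$ is entire, and $|F(z)|\le e^2R$ whenever $|\mathrm{Im}\,z|\le s^{-1/2}$.
\end{lemma}

\begin{proof}
We have $F(z)=\sum_xd(x)(\sin^2z)^{|x|}(\cos^2z)^{s-|x|}$. With $y=\mathrm{Im}\,z$,
\[
|F(z)|\le R(|\sin z|^2+|\cos z|^2)^s=R\cosh(2y)^s\le Re^{2sy^2}.\qedhere
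\]
\end{proof}

\section{Missing Proofs from Section~\ref{sec:known}}

\subsection{Proof of Lemma~\ref{lem:one}}

Running a $\psi$-protocol in every unit is joint $\psi$-zCDP by the Billboard Lemma. Hence $\net_\psi\ge Mv^*_\psi$.

Conversely, let $\Pi$ be a joint $\psi$-zCDP policy. Build a protocol as follows. Place the real unit at a uniformly random position, simulate the other $M-1$ units from $G$, and run $\Pi$. Carry out its surveys in the real unit, and announce how many unsurveyed residents of that unit it treats.

To check privacy, fix the position and the simulated data, and change the status of resident $i$. The log and the treatments of everyone except $i$ satisfy the zCDP bound. Append $i$'s treatment whenever $i$ is absent from the log. On those outcomes $\Pi$ never read her status, so the likelihood ratio is $1$ both before and after appending. The R\'enyi divergences are therefore unchanged. The protocol's transcript is a function of this enlarged output. Mixing over the position and the simulated data preserves the bound.

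Treating a surveyed person exactly when she is poor maximizes her net reward, because $0<\mu<1$. Unsurveyed residents have conditional mean $\theta$, so only the number treated matters. The protocol's expected net reward is thus at least $1/M$ times that of $\Pi$. This proves the equality. If $\E[\cost]\le k$, then $\E[\val]\le\mu k+\E[\val-\mu\,\cost]$, which proves the inequality. \qed

\section{Missing Proofs from Section~\ref{sec:price}}

\subsection{Proof of Lemma~\ref{lem:tame}}

\paragraph{Privacy.} Imagine running the padded $\pi$ to completion. Its transcript is a function of $\pi$'s transcript, so it is $\psi$-zCDP. Given that transcript, the completed blocks are fixed disjoint sets of people. Their noisy sums form one Gaussian mechanism of sensitivity $1$, which is $\eta/3$-zCDP. The transcript of $\tame(\pi,H)$ is a function of these two releases.

\paragraph{The horizon and part (i).} Let $\ell_0$ be the least $\ell$ with $t_\ell\le N$ and $\gamma t_\ell\ge4N\omega_\ell$. Put $u=t_{\ell_0}$, $I=\lceil\log_2P\rceil+1$ and $H_\mu=\min(N,Iu)$. If there is no such $\ell$, put $H_\mu=N$.

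Write $q_\ell=\gamma\tau_\ell/(N\omega_\ell)=\gamma\tau_\ell^{3/2}/(N\omega)$. Since $\tau_0\le2N^{2/3}$, we have $q_0\le C$. If $t_\ell<N$ and $\gamma t_\ell<4N\omega_\ell$, then $q_\ell\le4+\lambda$, because $N\omega_\ell\ge1$. This proves (i) when $\ell_0$ does not exist. Otherwise it gives $q_{\ell_0}\le C$, since $q_{\ell+1}=2^{3/2}q_\ell$. Then $t_\ell<H_\mu$ implies $\tau_\ell\le I\tau_{\ell_0}$, and so $q_\ell\le CI^{3/2}$.

\paragraph{Part (ii).} We compare the total regrets in~\eqref{eq:value}. Padding adds at most $t_0$ actions $\aS$ and does not increase the counts of the other two actions. It therefore adds at most $(1+\lambda)t_0$.

Couple the padded protocol with $\tame(\pi,N)$. On $\mathcal E$, halting because $J_\ell$ has no kink gives all remaining residents zero regret. A replacement in step 3(c) cannot increase regret, since $\theta\in J_\ell$. The complement of $\mathcal E$ contributes at most $CNP^{-5}$. This proves (ii) if $H_\mu=N$.

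Suppose now that $H_\mu=Iu<N$. Since $u\le N$, we have $\gamma\ge4\omega_{\ell_0}$. Draw $\theta$ from $G$ and run $\tame(\pi,N)$. Let $A_i$ be the event that $\mathcal E$ holds, the run reaches $T=iu$, and the latest interval $J_\ell$ at that time contains a kink. These events decrease with $i$. Put $z_i=\Pr[A_i]$.

On $\mathcal E\setminus A_i$, the runs with horizons $iu$ and $N$ agree. On $A_i$ they agree in the first $iu$ positions, and the shorter run has regret at most $N\omega_{\ell_0}$ in the rest. On $A_{i+1}$, the longer run makes $u$ further surveys. By Lemma~\ref{lem:good}(b), their total regret is at least
\[
u(\gamma-2\omega_{\ell_0})\ge u\gamma/2\ge2N\omega_{\ell_0}.
\]
So imposing the horizon $iu$ raises expected regret by at most
\[
N\omega_{\ell_0}(z_i-2z_{i+1})+CNP^{-5}.
\]
Some $i\le I$ has $z_i-2z_{i+1}\le1/P$. Indeed, if this fails for all $i<I$, then $z_I\le2^{1-I}\le1/P$, so it holds for $i=I$. For this $i$ the increase is at most $CN/P=C/M$, because $\omega_{\ell_0}\le\lambda/4$. \qed

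\subsection{Proof of Lemma~\ref{lem:levels}}

Fix a tame protocol and define provisional action vectors $a^0,a^1,\dots$. If the run reaches $T=t_\ell$, let $a^\ell$ be $\aS$ in the first $t_\ell$ positions and $b_\ell$ in the rest. Otherwise let $a^\ell$ be the final action vector. In both cases, $a^\ell_r$ is determined by the coins and the first $\min(r-1,t_\ell)$ answers. If $t_\ell\ge H_\mu$, then $a^\ell$ is the final vector.

Padding ensures that checkpoint $0$ is always reached. So $v^0(\theta)=\E\sum_rg_{a^0_r}(\theta)$ does not depend on the protocol. By~\eqref{eq:value},
\[
v_\pi(\theta)=v^0(\theta)+\sum_{\ell:\,t_\ell<H_\mu}\E D_\ell,\qquad
D_\ell=\sum_r\big(g_{a^{\ell+1}_r}-g_{a^\ell_r}\big)(\theta).
\]

\paragraph{The increments are small.} We have $a^{\ell+1}=a^\ell$ unless the run reaches $t_\ell$ and $J_\ell$ contains a kink. Suppose both happen and $\mathcal E$ holds. The vectors agree in the first $t_\ell$ positions, and Lemma~\ref{lem:good} bounds the regrets in the rest. In $a^\ell$, each has regret at most $\omega_\ell$. In $a^{\ell+1}$, at most $\tau_\ell$ of them are surveys requested by the underlying protocol, each with regret at most $\gamma+2\omega_\ell$. All others have regret at most $3\omega_\ell$. By Lemma~\ref{lem:tame}(i),
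\[
|D_\ell|\le3N\omega_\ell+\gamma\tau_\ell\le CL^{3/2}N\omega_\ell\quad\text{on }\mathcal E .
\]

\paragraph{The increments can be measured.} Put $t=t_{\ell+1}$. For $r\le t$, let $\hat X_r=X_r$. For $t<r\le N$, let $\hat X_r$ be the average of $X_{t+1},\dots,X_{s_\ell}$. Define
\[
\tilde D_\ell=\sum_r\big(g_{a^{\ell+1}_r}-g_{a^\ell_r}\big)(\hat X_r).
\]
This depends only on the coins and $X_1,\dots,X_{s_\ell}$. Moreover $\tilde D_\ell-D_\ell=\sum_r\beta_r(\hat X_r-\theta)$, where $|\beta_r|\le1$ and $\beta_r$ is determined by the coins and the first $\min(r-1,t)$ answers. Hence $\E\tilde D_\ell=\E D_\ell$.

The following bounds hold except with probability $2P^{-5}$. By Azuma's inequality, the terms with $r\le t$ sum to $O(\sqrt{NL})$ in absolute value. If $t<N$, Hoeffding's inequality bounds the remaining terms by
\[
O\big((N-t)\sqrt{L/(s_\ell-t)}\big).
\]
This is $O(N\sqrt{L/t})$ if $s_\ell=2t$, and $O(\sqrt{NL})$ if $s_\ell=N$. Since $\tau_\ell\le\min(t,N)$, all these bounds are $O(N\omega_\ell)$. For large $C_1$ we conclude that $\Pr[|\tilde D_\ell|>R_\ell]\le3P^{-5}$.

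Let $d^\pi_\ell$ be $\tilde D_\ell$ clipped to $[-R_\ell,R_\ell]$ and then averaged over the coins, including the Gaussian noise. Since $|\tilde D_\ell|\le CN$ always, clipping changes the mean by at most $CNP^{-5}$. Summing over $O(L)$ levels gives (i).

For (ii), suppose $\varphi(\theta)$ is more than $2\omega_\ell$ from the image of every kink. On $\mathcal E$ the interval $J_\ell$ then contains no kink, so $\tilde D_\ell=0$. Thus $|f^\pi_\ell(\theta)|\le R_\ell P^{-5}$. Finally, $R_\ell\le CP^2$ because $\eta\ge P^{-1/3}$. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

Fix a level $\ell$. On the $\varphi$ scale, cover the at most two windows of Lemma~\ref{lem:levels}(ii) by intervals of radius $1/(2\sqrt{s_\ell})$. Since $s_\ell\le4\tau_\ell$, $O(\omega)$ intervals suffice.

At the center $z_0$ of each interval, expand $f^\pi_\ell(\sin^2z)$ in powers of $\sqrt{s_\ell}(z-z_0)$. By Lemma~\ref{lem:analytic} and Cauchy's estimates, every coefficient is at most $e^2R_\ell\le CP^2$ in absolute value. On the interval the expansion variable has absolute value at most $1/2$. So the first $O(L)$ coefficients, rounded to multiples of $P^{-3}$, determine the function there to within $CP^{-3}$. These rounded coefficients take at most $\exp(CL^2)$ joint values.

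Over all intervals and all $O(L)$ levels there are at most $\exp(CL^3\omega)$ patterns. Let $\mathcal F_\mu$ contain one protocol for each pattern that occurs. Two protocols with the same pattern have functions $f_\ell$ within $CP^{-3}$ of each other inside the windows. By Lemma~\ref{lem:levels}(ii), the same holds outside them. Lemma~\ref{lem:levels}(i) completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}

The survey pattern does not depend on the data, and the $Q$ selections cost $Q\varepsilon^2/2=\eta/3$. Each level uses $M_\ell s_\ell\le n+4\tau_\ell\le5n$ surveys.

Put $K=CL^3\omega$, large enough that $K\ge\log|\mathcal F_\mu|+10L$. For a fixed protocol and level, the $M_\ell$ values of $d^\pi_\ell$ are independent, lie in $[-R_\ell,R_\ell]$, and have mean $\int f^\pi_\ell\,dG$. Apply Hoeffding's inequality and a union bound over prices, levels and protocols in the nets. With probability at least $1-P^{-3}$, every such average has error at most
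\[
R_\ell\sqrt{2K/M_\ell}\le CL^{3/2}N\omega\sqrt{K/n}.
\]
An omitted level has $\tau_\ell>n$, so $|f^\pi_\ell|\le R_\ell$ already obeys this bound. Sum over levels and use Lemma~\ref{lem:levels}(i). Every score is then within $CL^4\omega^{3/2}N/\sqrt n$ of $v_\pi(G)-\int v^0dG$, and the subtracted term is common to all protocols at that price.

Changing one status changes one unit's term at each level. The score therefore has sensitivity at most
\[
\Gamma=\sum_\ell\frac{2R_\ell}{M_\ell}\le\frac{CL^{3/2}N\omega}{n}\sum_\ell\sqrt{\tau_\ell}\le\frac{CL^{3/2}N\omega\sqrt{\min(n,N)}}{n}.
\]
With probability at least $1-P^{-3}$, all $Q$ selections score within $2\Gamma K/\varepsilon$ of the maximum.

By Lemmas~\ref{lem:tame}(ii) and~\ref{lem:net}, the best member of $\mathcal F_\mu$ is within $C(t_0+1/M)$ of $v^*_\psi(G,\mu)$. Adding the three errors and multiplying by $M$ gives at most
\[
Cn+CL^4\omega^{3/2}P^{2/3}+CL^{9/2}\omega^2\eta^{-1/2}P^{1/3}\sqrt{Q\min(n,N)} .
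\]
Substituting $\omega=C_0L^{1/2}\eta^{-1/4}$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

Suppose $M\ge2$. Given the earlier announcements, a person's status affects only one pilot and the transcript of her own unit. By Lemmas~\ref{lem:tame} and~\ref{lem:pilot}, all announcements together are $(\psi+2\eta/3)$-zCDP. They determine the log, and each treatment is determined by them and the recipient's status. The Billboard Lemma gives joint privacy.

The protocol used in each half is independent of that half's data. Apply Lemma~\ref{lem:pilot} with $Q=1$, noting that $P^{1/3}\sqrt n=P^{2/3}$. The expected net reward is at least
\[
Mv^*_\psi(G,\mu)-Me_1-C/P-CnL .
\]
The third term covers failure of a pilot, and the fourth pays for the pilots. Lemma~\ref{lem:one} finishes this case.

If $M=1$, run $\tame(\pi,t_0)$, where $\pi$ does nothing. By Lemma~\ref{lem:good}(a), its value at every $\theta$ is at least
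\[
Nh(\theta)-(1+\lambda)t_0-N\omega_0-C\ \ge\ Nh(\theta)-C\omega P^{2/3}.
\]
No protocol exceeds $Nh(\theta)$. \qed

\subsection{Proof of Corollary~\ref{cor:fixed}}

The argument for $M=1$ holds pointwise in $\theta$. For $M\ge2$, let $G$ be the empirical distribution of the rates. For each protocol and level, the values of $d^\pi_\ell$ in the $M$ units are independent, and their average has mean $\int f^\pi_\ell\,dG$. The pilot averages a random subset of $M_\ell$ of these values. Hoeffding's inequality also holds for sampling without replacement~\cite{Ho}, so applying it twice proves Lemma~\ref{lem:pilot} for this $G$.

Each half has at least $M_\ell$ units. So the average of $f^\pi_\ell(\theta_j)$ over either half is also within the same tolerance of $\int f^\pi_\ell\,dG$, uniformly over the net. The terms $v^0(\theta_j)$ from the two halves sum to exactly $M\int v^0dG$. Given the ordering, the statuses in the two halves are independent. The rest of the proof of Theorem~\ref{thm:price} applies. \qed

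\subsection{Proof of Corollary~\ref{cor:classes}}

Apply Theorem~\ref{thm:price} separately to each label, doing nothing for labels with fewer than three people. The proof of Lemma~\ref{lem:one} applies label by label, so the benchmark is the sum of the separate benchmarks. If label $a$ has $P_a$ people, then $\sum_aP_a^{2/3}\le d^{1/3}P^{2/3}$ by concavity. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Here $\gamma>0$. Let $\delta=\frac12\min(\gamma,\mu,1-\mu)P^{-1/3}$, and let $G_\pm$ be the point mass at $\mu\pm\delta$. Treating everyone under $G_+$, or nobody under $G_-$, earns $Ph(\mu\pm\delta)$ without using any data. This is optimal.

For a given policy, let $T$ be the number of surveys and $Y$ the number of unsurveyed people treated. Each survey has regret at least $\gamma-\delta\ge\gamma/2\ge\delta$. The shortfalls $r_\pm$ from the benchmark therefore satisfy
\[
r_+\ge\delta(P-\E_+Y),\qquad r_-\ge\delta\,\E_-Y+\tfrac\gamma2\E_-T .
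\]
By the chain rule, the KL divergence of the observations under $G_-$ from those under $G_+$ is at most $c_1\delta^2\E_-T$, where $c_1$ depends only on $\mu$. If this is at least $1/2$, then $r_-\ge\gamma/(4c_1\delta^2)$. Otherwise Pinsker's inequality gives $\E_+Y\le\E_-Y+P/2$, so $r_++r_-\ge\delta P/2$. In both cases $(r_++r_-)/2\ge cP^{2/3}$.

With $d$ labels, draw an independent uniform sign for each, and use $P/d$ in place of $P$. A policy induces a policy for any one label by simulating the others. The average shortfall on each label is thus at least $c(P/d)^{2/3}$. Summing over labels proves the claim. \qed

\section{Missing Proofs from Section~\ref{sec:budget}}

\subsection{Proof of Theorem~\ref{thm:budget}}

Treating everyone is optimal when $k\ge P$. Doing nothing loses at most $\min(k,P)$, which is within the claimed bound if $M=1$ or $k\le3W$. Assume neither shortcut applies, so that $\bar k\le N$ and $M'\bar k>W$.

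\paragraph{Privacy.} Given a unit's transcript, $c_j$ is a public number plus the number of poor people among those surveyed. It has sensitivity $1$, so $\tilde c_j$ costs $\eta/3$. Each person therefore incurs $\eta/3$ for the pilot, $\psi+\eta/3$ for her unit's transcript, and $\eta/3$ for its spending. Composition and the Billboard Lemma apply as before.

\paragraph{Budget.} With probability at least $1-1/P$, all partial sums of the spending noise in both halves are at most $C_0\sigma\sqrt{ML}$ in absolute value. A unit spends at most $(1+\lambda)N$. By the stopping rule and the definition of $W$, each half then spends at most $M'\bar k$, including its pilot.

\paragraph{Value.} Fix one half. Condition on the protocols selected by the other half, and assume they satisfy Lemma~\ref{lem:pilot}. Failure of this event costs at most $1/P$ in expectation. Let $m$ be the number of units served, $V_j$ the value obtained in unit $j$, and $\bar V=\opt_\psi(G,k)/M$. Note that $\bar V\le\bar k$.

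The event $\{j\le m\}$ and the price $\mu_j$ are determined before unit $j$ is served, and that unit's data are independent of them. On this event, Lemmas~\ref{lem:pilot} and~\ref{lem:one} give
\[
\E[V_j-\mu_jc_j\mid\text{past}]\ \ge\ v^*_\psi(G,\mu_j)-e_Q\ \ge\ \bar V-\mu_j\bar k-e_Q .
\]
Put $z_j=\tilde c_j-\bar k$. The noise has mean zero and $|\mu_j-p_j|\le1/(2Q)$, so summing yields
\begin{equation}\label{eq:dual}
\E\sum_{j\le m}V_j\ \ge\ \bar V\,\E m+\E\sum_{j\le m}p_jz_j-Me_Q-\frac{CMN}{Q}.
\end{equation}
For every $p\in[0,1]$ we have $(p_{j+1}-p)^2\le(p_j+\xi z_j-p)^2$. Expanding and telescoping gives, on every run,
\[
\sum_{j\le m}p_jz_j\ \ge\ p\sum_{j\le m}z_j-\frac1{2\xi}-\frac\xi2\sum_{j\le m}z_j^2 .
\]
The last two terms have expected size at most $C(N+\sigma)\sqrt M$. If $m=M'$, take $p=0$. Otherwise take $p=1$; the stopping rule gives $\sum_{j\le m}z_j\ge(M'-m)\bar k-W$. In both cases the first term is at least $(M'-m)\bar V-W$. Substituting into~\eqref{eq:dual},
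\[
\E\sum_{j\le m}V_j\ \ge\ M'\bar V-W-Me_Q-C(N+\sigma)\sqrt M .
\]
Now add the two halves. Since $N\sqrt M=\sqrt{NP}$ and
\[
P^{1/3}\sqrt{QN}\le\sqrt2\,P^{1/3}(NP)^{1/4}\le P^{2/3}+\sqrt{NP},
\]
every error term is within the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:budgetlower}}

\paragraph{Part (i).} Here $k=M$. Let $\delta=M^{-1/3}/16$. For $s\in\{-1,+1\}$, let $G_s$ be uniform on the two points $\frac12\pm\sqrt{1/8+s\delta}$. The first answer in a unit is a fair coin under both distributions. Given that answer, the other resident is poor with probability $p=\frac34+2s\delta$ or $p=\frac14-2s\delta$.

Under $G_-$, random allocation has value $M/2$. Under $G_+$, consider surveying one resident and treating both if she is poor. This has expected cost $7/4$ and value $7/8+\delta$. Doing so in each unit with probability $4/7$ has expected cost $M$ and value $M/2+4\delta M/7$.

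Now take any policy, and let $N_1$ and $N_2$ count its first and second surveys in units. Evaluate it at price $1/2$.
\begin{itemize}
\item An unsurveyed unit has expected net reward $0$.
\item A resident surveyed first has expected net reward at most $-1/8$.
\item If the other resident is not surveyed, her conditional net reward is at most $(p-\frac12)_+$, which has mean $\frac18+s\delta$.
\item If she is surveyed, it is at most $\frac p2-\frac38$. For both values of $p$, this is lower than $(p-\frac12)_+$ by $\frac14+s\delta\ge\frac18$.
\end{itemize}
The policy's expected cost is at most $k+2$. Hence
\[
\E_s[\val]\le M/2+1+s\delta\,\E_sN_1-\tfrac18\E_sN_2 .
\]
Its shortfalls therefore satisfy
\[
r_+\ge\tfrac47\delta M-\delta\,\E_+N_1-1,\qquad r_-\ge\delta\,\E_-N_1+\tfrac18\E_-N_2-1 .
\]
Only second surveys distinguish the two distributions, and each contributes $O(\delta^2)$ to the KL divergence. By Pinsker's inequality, either $\E_-N_2=\Omega(\delta^{-2})$ or $\E_+N_1\le\E_-N_1+M/7$. In the first case $r_-=\Omega(M^{2/3})$. In the second, $r_++r_-\ge3\delta M/7-2=\Omega(M^{2/3})$.

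\paragraph{Part (ii).} Let $G$ be uniform on $\{0,1\}$. Surveying one resident per unit and treating exactly the poor units has expected value $P/2$ and expected cost $P/2+\lambda M$. Running this with probability $P/(P+2\lambda M)$ shows that $\opt_\infty(G,k)\ge P/2-\lambda M$.

Let $Z\sim\mathrm{Binomial}(M,\frac12)$ be the number of poor units. A policy that respects the budget with probability $1-1/P$ has
\[
\E[\val]\le\E\min(P/2,NZ)+1=\frac P2-\frac N2\,\E|Z-M/2|+1=\frac P2-\Omega(N\sqrt M)+1 .
\]
If $N\ge CP^{1/3}$ for a large enough $C$, then $\lambda M+1$ is a small multiple of $N\sqrt M=\sqrt{NP}$. The claim follows. \qed

\end{document}
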